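\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\Q}{\mathcal Q}
\newcommand{\M}{\mathcal M}

\begin{document}
\title{The optimal quantum query complexity of\\ independence testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the purified quantum query complexity of independence testing up to absolute constant factors. For a distribution $p$ on $[n]\times[m]$ with $2\le m\le n$, distinguishing $p=p_I\times p_J$ from $\|p-p_I\times p_J\|_1\ge\epsilon$ takes
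\[
\Theta\!\left(\frac{\sqrt n}{\epsilon\sqrt{\log_m(m+n\epsilon^2)}}+\min\left\{\frac{(nm)^{1/3}}{\epsilon^{4/3}},\frac{\sqrt{nm}}{\epsilon}\right\}\right)
\]
queries, for every $\epsilon$ below an absolute constant. The upper bound removes all logarithmic losses from a recent theorem of Xiong and improves its term $\sqrt n/\epsilon$. The base of the logarithm is the size of the smaller alphabet. The same formula holds for mutual independence of any number of labels. The tester pays only for rows whose masses lie in one random window of ratio $m$. The lower bound spreads the mass evenly over all such windows and tracks second derivatives of the acceptance probability.
\end{abstract}

\section{Introduction}
Write the joint distribution $p$ of two labels $I\in[n]$ and $J\in[m]$ as a table with $n$ rows and $m$ columns. Its row sums $p_I$ and column sums $p_J$ determine a second table, $p_I\times p_J$. The labels are independent when the two tables agree. The testing problem of Batu et al.~\cite{batu} is to tell this case apart from
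\[
\|p-p_I\times p_J\|_1\ge\epsilon .
\]

A tester finds dependence by looking for cells that are sampled twice more often than the marginals predict. Heavy rows produce many such repetitions even under independence, and they can hide a discrepancy in the light rows. We find the exact price that a quantum tester pays for separating the two.

\subsection{Main results}
\begin{definition}[Purified quantum query-access~\cite{gl}]
An oracle for $p$ is a unitary $U_p$ such that
\[
U_p\ket0=\sum_{i,j}\sqrt{p_{ij}}\,\ket i\ket j\ket{\phi_{ij}},
\]
where the $\ket{\phi_{ij}}$ are unknown orthonormal states of an auxiliary register. A query is one use of $U_p$ or $U_p^\dagger$, possibly controlled. A tester must succeed with probability at least $2/3$ on every such oracle, and its query bound may not depend on the size of the auxiliary register.
\end{definition}

Put $D=nm$ and
\[
\Q(n,m,\epsilon)=\frac{\sqrt n}{\epsilon\sqrt{\log_m(m+n\epsilon^2)}}+\min\left\{\frac{D^{1/3}}{\epsilon^{4/3}},\frac{\sqrt D}{\epsilon}\right\}.
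\]

\begin{theorem}\label{thm:main}
Let $2\le m\le n$ and $0<\epsilon\le1$. There is a tester that distinguishes $p=p_I\times p_J$ from $\|p-p_I\times p_J\|_1\ge\epsilon$ with $O(\Q(n,m,\epsilon))$ queries. If $\epsilon\le10^{-6}$, every such tester makes $\Omega(\Q(n,m,\epsilon))$ queries.
\end{theorem}

\begin{theorem}\label{thm:many}
Let $k\ge2$, let $n=n_1\ge\dots\ge n_k\ge2$, and put $m=n_2\cdots n_k$, which may exceed $n$. Consider distributions $p$ on $[n_1]\times\dots\times[n_k]$ with marginals $p_1,\dots,p_k$. Both bounds of Theorem~\ref{thm:main} hold for distinguishing $p=p_1\times\dots\times p_k$ from $\|p-p_1\times\dots\times p_k\|_1\ge\epsilon$. The constants do not depend on $k$.
\end{theorem}

Table~\ref{tab} compares Theorem~\ref{thm:main} with earlier bounds. At a fixed small $\epsilon$ the complexity is
\[
\Theta\!\left(\sqrt{\frac{n\log m}{\log n}}+(nm)^{1/3}\right).
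\]
In general it is $o(\sqrt n/\epsilon)$ exactly when $\log_m(n\epsilon^2)\to\infty$. Our bounds count queries only, and we make no claim about gate complexity. Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants.

\begin{table}[h]
\centering\small
\begin{tabular}{llllll}
\toprule
Reference & Resource & General bound & $m=2$ & $m=n^{1/3}$ & $m=n$\\
\midrule
\cite{dk} & samples & $\Theta(n^{2/3}m^{1/3}/\epsilon^{4/3}+\sqrt D/\epsilon^2)$ & $n^{2/3}$ & $n^{7/9}$ & $n$\\
\cite{dk} with \cite{twz} & queries & $\Omega(n^{1/3}m^{1/6}/\epsilon^{2/3}+D^{1/4}/\epsilon)$ & $n^{1/3}$ & $n^{7/18}$ & $\sqrt n$\\
\cite{gl,lwl} & queries & $O(\sqrt D/\epsilon)$ & $\sqrt n$ & $n^{2/3}$ & $n$\\
\cite{xiong} & queries & $\widetilde O(\sqrt n/\epsilon+\min\{D^{1/3}/\epsilon^{4/3},\sqrt D/\epsilon\})$ & $\widetilde O(\sqrt n)$ & $\widetilde O(\sqrt n)$ & $\widetilde O(n^{2/3})$\\
Theorem~\ref{thm:main} & queries & $\Theta(\Q(n,m,\epsilon))$ & $\sqrt{n/\log n}$ & $\sqrt n$ & $n^{2/3}$\\
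\bottomrule
\end{tabular}
\caption{Bounds for independence testing. In the last three columns $\epsilon$ is a small constant.}\label{tab}
\end{table}

\subsection{Techniques}
Our tester follows the outline of Xiong~\cite{xiong}. It records some preliminary cells and counts the new test samples that land on them. It discards a test sample whose row or column occurs in a random prefix of a reference list. The count has a one-sided guarantee, and its cost depends on a charge assigned to the discarded samples. Our Lemma~\ref{lem:count} is a weighted form of Xiong's counting lemma, which in turn builds on gapped group testing~\cite{abrw}. We prove it by a different construction. The weights remove the harmonic sum from the charge.

The saving below $\sqrt n/\epsilon$ comes from shortening the list of reference rows to a length $L\ll n$. Rows much lighter than $1/L$ are rarely discarded and contribute little to the count. Rows much heavier than $m/L$ are removed from the preliminary cells in advance by a quantum scan. Only rows with masses between $1/L$ and $m/L$ remain expensive. There is room for about $\Lambda=\log_m(n\epsilon^2)$ disjoint windows of this form, so a random window has mass $O(1/\Lambda)$. This saves a factor $\sqrt\Lambda$.

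The hard distributions give each window mass $\Omega(1/\Lambda)$ and perturb pairs of cells within each row. We record the samples held by the algorithm and differentiate its acceptance probability twice in the directions of the perturbations. The main term comes from rows in which one sample is held. We cancel it by a correction that compares the algorithm's states at consecutive masses of a single row. These differences are bounded by an energy whose square root grows by $O(1)$ per query. The energy bound needs consecutive masses to differ by a factor of at most about $m$, which matches the width of the tester's windows.

\subsection{Related works}
In the sampling model, Acharya, Daskalakis, and Kamath~\cite{adk} settled square domains, and Diakonikolas and Kane~\cite{dk} settled general ones. Our hard distributions use Paninski's paired perturbation~\cite{paninski}. As in~\cite{dk}, they hide it among heavy rows, but we need many scales of heavy rows where one suffices classically. The grouping of labels in Theorem~\ref{thm:many} adapts classical reductions~\cite{dk,aas}.

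Quantum distribution testing goes back to Bravyi, Harrow, and Hassidim~\cite{bhh}. Gily\'en and Li~\cite{gl} treated independence as a closeness problem on $D$ points, and Luo, Wang, and Li~\cite{lwl} removed the logarithms from that approach. Xiong's theorem~\cite{xiong} is the closest earlier result. It contains no lower bound. The second term of $\Q$ is the bound that Canonne, Kothari, and O'Donnell~\cite{cko} obtained, and conjectured to be optimal, for uniformity on $D$ points. Sample-to-query lifting~\cite{twz,cwz} gives the square root of the classical lower bound, which falls polynomially short of $\Q$.

Our scan is an instance of the speedup for decision trees with guessing~\cite{ll,bt}, with weights as in~\cite{cmp}. Our lower bound records queries in the manner of Zhandry~\cite{zhandry}, and its energy is a relative of the hybrid argument of Bennett et al.~\cite{bbbv}.

\subsection{Organization}
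Section~\ref{sec:tester} describes the tester. Section~\ref{sec:analysis} proves its correctness and its query bound. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:many} proves Theorem~\ref{thm:many}.

\section{The Independence Tester}\label{sec:tester}
Write $r_i=p_I(i)$, $c_j=p_J(j)$, $q=p_I\times p_J$, and $\rho=p-q$. We also write $p^+=p$ and $p^-=q$. Two queries give purified access to $q$.

We use the \emph{$\ell_2$ test} of Luo, Wang, and Li~\cite{lwl}. Given purified access to two distributions and a radius $\eta$, it distinguishes equality from $\ell_2$ distance at least $\eta$ with $O(1/\eta)$ queries. We amplify its success probability to $0.999$. If $\epsilon<D^{-1/2}$, this test at radius $\epsilon/\sqrt D$ already meets the bound of Theorem~\ref{thm:main}. We therefore assume $\epsilon\ge D^{-1/2}$.

Algorithm~\ref{alg} gives one round of the tester. In it, $A_0\ge1$ is a sufficiently large absolute constant.

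\begin{algorithm}[h]
\small\DontPrintSemicolon
\caption{One round of the independence tester}\label{alg}
$\Lambda\gets\max\{1,\lfloor\frac15\log_m(n\epsilon^2)\rfloor\}$\;
\eIf{$\Lambda=1$}{
$h\gets\lceil5000D^{1/3}\epsilon^{-4/3}\rceil$,\quad $K\gets\min\{h,n\}$,\quad $L\gets n$\;}{
Choose $d$ uniformly from $\{\Lambda+1,\dots,2\Lambda\}$\;
$h\gets\lceil5000m^d\epsilon^{-2}\rceil$,\quad $K\gets\lfloor n/m^d\rfloor$,\quad $L\gets mK$\;}
$K'\gets\min\{h,m\}$,\quad $\gamma\gets10^{-10}h\epsilon^2/D$,\quad $b\gets\lceil1000/\gamma^2\rceil$\;
$\nu\gets A_0h/(\Lambda mL)$,\quad $\omega\gets A_0h/(\Lambda K')$,\quad $\beta\gets A_0h/\Lambda$\;
Run the $\ell_2$ test on $p,q$ at radius $\epsilon/(6\sqrt h)$, and \textbf{reject} if it rejects\;
For $\tau=\pm$, let $S_\tau$ be the set of cells seen in $\mathrm{Poisson}(h)$ samples of $p^\tau$. \textbf{Reject} if either number of samples exceeds $2h$\;
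Set up the lists $R,C,T^+,T^-$ of Subsection~\ref{sub:lists}\;
Run \textsf{Scan} on $R_1,\dots,R_K$, and read $C_1,\dots,C_{K'}$\;
For $\sigma,\tau=\pm$, run \textsf{Count} on $T^\sigma$ and $S_\tau$ to obtain $\widehat N_{\sigma\tau}$\;
\textbf{Reject} if $\widehat Y=\sum_{\sigma,\tau}\sigma\tau\widehat N_{\sigma\tau}>10\gamma$, and otherwise \textbf{accept}\;
\end{algorithm}

In both branches the parameters satisfy
\begin{equation}\label{eq:par}
h\ge5000/\epsilon^2,\qquad 1\le K\le L\le n/\Lambda,\qquad \nu\ge100\gamma .
\end{equation}
If $K'<m$, then $\Lambda=1$ and $K=K'=h$.

\subsection{Test samples and marginal checks}\label{sub:lists}
The reference lists $R_1,\dots,R_L$ and $C_1,\dots,C_m$ consist of independent samples of $p_I$ and $p_J$, respectively. The list $T^\sigma$ consists of $b$ independent test samples $(z,\ell,\ell')$, each with three independent components.
\begin{itemize}
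\item The cell $z=(i,j)$ has law $p^\sigma$.
\item The row cutoff $\ell$ is uniform on $\{0,\dots,L-1\}$ with probability $1/\Lambda$, and equals $L$ otherwise.
\item The column cutoff $\ell'$ is uniform on $\{0,\dots,m-1\}$.
\end{itemize}
The entry $R_a$ \emph{blocks} the test sample if $a\le\ell$ and $R_a=i$. The entry $C_a$ blocks it if $a\le\ell'$ and $C_a=j$. Let $N_{\sigma\tau}$ be the fraction of $T^\sigma$ that has its cell in $S_\tau$ and is not blocked.

The lists are simulated as in~\cite{xiong,cmsz}. Each address $a$ has a private register, on which a unitary $V_a$ prepares a purification of its entry using at most two queries. To read address $a$, apply $V_a$, add the entry to the answer register, and apply $V_a^\dagger$, all controlled on the address. This operation equals $\mathcal V^\dagger O\mathcal V$, where $\mathcal V=\bigotimes_aV_a$ and $O$ reads the prepared entries. The factors $\mathcal V\mathcal V^\dagger$ between successive reads cancel, and $O$ is diagonal in the entries. The algorithm thus has quantum query access to lists drawn once at random, at $O(1)$ purified queries per read.

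\subsection{Scanning and counting}\label{sub:count}
Let $a_i$ be the first position of row $i$ in $R$, with $a_i=\infty$ if there is none. Let $\mathcal I$ be the set of rows that meet $S_+\cup S_-$. The procedure \textsf{Scan} returns all pairs $(i,a_i)$ with $i\in\mathcal I$ and $a_i\le K$, provided that
\begin{equation}\label{eq:scan}
V:=\sum_{i\in\mathcal I,\ a_i\le K}\sqrt{a_i/K}\le\beta .
\end{equation}

Call a test sample \emph{eligible} for $\tau$ if its cell is in $S_\tau$ and none of $R_1,\dots,R_K,C_1,\dots,C_{K'}$ blocks it. After the scan, eligibility can be decided from the test sample alone. Give the remaining reference addresses the weights
\[
w(R_{K+u})=\frac1{4\sqrt{u(L-K)}},\qquad w(C_{K'+u})=\frac1{4\sqrt{u(m-K')}}\qquad(u\ge1).
\]
These sum to at most one. The \emph{charge} of an eligible, blocked sample is the reciprocal of the total weight of the addresses that block it. All other samples have charge zero. Let $W_{\sigma\tau}$ be the average charge in $T^\sigma$. The output of \textsf{Count} satisfies
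\begin{equation}\label{eq:count}
\widehat N\ge\min\{N,\nu\},\qquad\text{and}\qquad \widehat N\le N+\gamma\ \text{ if }W\le\omega .
\end{equation}
Both procedures succeed with probability $0.999$. They are constructed in Subsection~\ref{sub:queries}.

\subsection{Decision rule}
We will show that a round rejects with probability at most $0.05$ under independence, and at least $0.4$ if $\|\rho\|_1\ge\epsilon$. The tester runs a constant number of independent rounds and rejects if more than a fifth of them do.

\section{Analysis of the Independence Tester}\label{sec:analysis}
\subsection{Correctness}
Given $R$ and $C$, a test sample at $z=(i,j)$ is unblocked with probability $F_z=F_iF'_j$, where
\[
F_i=\Bigl(1-\frac1\Lambda\Bigr)\one\{a_i>L\}+\frac{\min\{a_i,L\}}{\Lambda L}.
\]
The factor $F'_j$ has the same form with $(C,m,1)$ in place of $(R,L,\Lambda)$. Given also $S_\pm$, the mean of $N_{\sigma\tau}$ is $\Theta_{\sigma\tau}=\sum_{z\in S_\tau}p^\sigma_zF_z$. The round estimates
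\[
Y=\sum_{\sigma,\tau}\sigma\tau\,\Theta_{\sigma\tau}=\sum_zF_z\rho_z\bigl(\one\{z\in S_+\}-\one\{z\in S_-\}\bigr).
\]

\emph{The mass of the window.} Define
\[
\mu=\frac1\Lambda+\sum_ir_i\,\lambda_i,\qquad \lambda_i=\min\{Lr_i,\,1,\,(Kr_i)^{-1/2}\}.
\]
If $\Lambda=1$, then $1\le\mu\le2$. Otherwise $\lambda_i\le\min\{um^{1-d},1,(2m^d/u)^{1/2}\}$ with $u=nr_i$. Summed over all integers $d$, this gives two geometric series and at most one further term, with total at most $8$. In both cases, therefore,
\begin{equation}\label{eq:mu}
\E_d\,\mu\le9/\Lambda .
\end{equation}

\emph{The promises of the subroutines.} In this step $d$ is fixed. A row belongs to $\mathcal I$ with probability at most $2hr_i$, independently of $R$. We have $\Pr(a_i\le K)\le Kr_i$, and $a_i$ is a geometric variable of mean $1/r_i$ whenever it is finite. Jensen's inequality gives $\E[\sqrt{a_i/K}\,\one\{a_i\le K\}]\le\lambda_i$. Hence $\E V\le2h\mu$.

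Call $(\sigma,\tau)$ \emph{regular} if $(\sigma,\tau)\ne(+,+)$ or $p=q$. For a regular pair,
\begin{equation}\label{eq:reg}
p^\sigma_z\Pr(z\in S_\tau)\le hp_z^\sigma p_z^\tau=h\,\bar p_z\,r_ic_j,
\end{equation}
where $\bar p\in\{p,q\}$ has row marginal $p_I$. Since $\E F_i=\E(1-r_i)^\ell$, we have
\[
r_i\,\E F_i\le r_ie^{-Lr_i}+\frac1{\Lambda L}\le\frac{\lambda_i+1/\Lambda}L,\qquad c_j\,\E F'_j\le\frac1m .
\]
It follows that $\E N_{\sigma\tau}\le h\mu/(mL)$.

To bound the charge, fix a cell $(i,j)$. Let $E_I$ indicate that none of $R_1,\dots,R_K$ blocks the sample. Let $X_I$ be the reciprocal of the total weight of the later row addresses that block it, or zero if there are none. Define $E_J$ and $X_J$ likewise for columns. For a cell in $S_\tau$, the charge is at most $E_IE_J(X_I+X_J)$, and the row variables are independent of the column variables.

Separating the cases $\ell\le K$ and $\ell>K$ gives
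\[
r_i\,\E E_I\le r_i\,\E F_i+r_ie^{-Kr_i}\le3/K .
\]
Now let $\ell=K+u$ with $u\ge1$. The number $H$ of later blocking addresses is $\mathrm{Bin}(u,r_i)$, independently of $E_I$, and $X_I\le4\sqrt{u(L-K)}/H$ when $H\ge1$. Since $\E[H^{-1};H\ge1]\le\min\{ur_i,2/(ur_i)\}$,
\[
\E[E_IX_I\mid\ell]\le e^{-Kr_i}\min\Bigl\{4L^2r_i,\ \frac8{r_i}\sqrt{\frac{L-K}u}\Bigr\}.
\]
The square root equals one when $\ell=L$, and it averages to at most two over a uniform cutoff. Thus $r_i\,\E[E_IX_I]\le16\lambda_i$.

The same calculations for columns give $c_j\,\E E_J\le3/K'$ and $c_j\,\E[E_JX_J]\le16$. Moreover, $X_J=0$ if $K'=m$. By \eqref{eq:reg}, a regular pair satisfies
\[
\E W_{\sigma\tau}\le\frac{48h\mu}{K'}+\frac{48h}K\one\{K'<m\}\le\frac{96h\mu}{K'} .
\]

Given $d$, each of $V/\beta$, $N_{\sigma\tau}/\nu$, and $W_{\sigma\tau}/\omega$ therefore has mean $O(\Lambda\mu/A_0)$ for regular pairs. Apply \eqref{eq:mu} and Markov's inequality to these ratios. Apply Chebyshev's inequality to the Poisson counts and to $N_{\sigma\tau}-\Theta_{\sigma\tau}$. For large $A_0$, the following event $\mathcal G$ then has probability at least $0.95$.
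\begin{itemize}
\item Neither Poisson count exceeds $2h$, the promise \eqref{eq:scan} holds, and all subroutines succeed.
\item All four pairs have $|N_{\sigma\tau}-\Theta_{\sigma\tau}|\le\gamma$.
\item All regular pairs have $N_{\sigma\tau}\le\nu/4$ and $W_{\sigma\tau}\le\omega$.
\end{itemize}
On $\mathcal G$, every regular pair has $|\widehat N_{\sigma\tau}-\Theta_{\sigma\tau}|\le2\gamma$ by \eqref{eq:count}.

\emph{Independent inputs.} Here all pairs are regular and $Y=0$. On $\mathcal G$ we have $\widehat Y\le8\gamma$, so the round accepts.

\emph{Dependent inputs.} Fix $d$. We may assume $\|\rho\|_2<\epsilon/(6\sqrt h)$, since otherwise the $\ell_2$ test rejects. We claim that
\begin{equation}\label{eq:signal}
\Pr(Y\ge20\gamma)\ge0.49 .
\end{equation}

Write $|\rho|(B)=\sum_{z\in B}|\rho_z|$, and put $\phi_z=1/((1+nr_i)(1+mc_j))$. Then $\sum_z1/\phi_z=4D$, so the cells with $\phi_z|\rho_z|<\epsilon/(16D)$ carry at most $\epsilon/4$ of $|\rho|$. At most $2h$ cells have $\max\{p_z,q_z\}>1/h$, and they carry at most $\sqrt{2h}\,\|\rho\|_2\le\epsilon/4$. The set $B$ of all other cells has $|\rho|(B)\ge\epsilon/2$.

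Let $\delta=1/400$. If $Lr_i\le\delta$, then $F_i=1$ except with probability $\delta$. Otherwise, except with probability $\delta$, we have $a_i\ge\delta/r_i$ and hence $F_i\ge\delta/(\Lambda Lr_i)$. Since $\Lambda L\le n$, both cases give $F_i\ge\delta/(1+nr_i)$. The same argument applies to columns, so $\Pr(F_z<\delta^2\phi_z)\le2\delta$. By Markov's inequality, with probability at least $0.99$ the set $B'=\{z\in B:F_z\ge\delta^2\phi_z\}$ has $|\rho|(B')\ge\epsilon/4$. Fix such lists $R$ and $C$.

The variables $X_z=\operatorname{sgn}(\rho_z)(\one\{z\in S_+\}-\one\{z\in S_-\})$ are independent, and $Y=\sum_zF_z|\rho_z|X_z$. The mean of $X_z$ is $e_z=|e^{-hp_z}-e^{-hq_z}|$. We can therefore generate $X_z$ by \emph{forcing} it to equal $1$ with probability $e_z$, and drawing it from a symmetric law otherwise.

On $B$ we have $e_z\ge h|\rho_z|/e$. The number of forced cells in $B'$ thus has mean at least $h\epsilon/11$. By Chebyshev's inequality and \eqref{eq:par}, it is at least $h\epsilon/22$ with probability at least $0.99$. Given the forced set, the other cells make a nonnegative total contribution with probability at least $1/2$. When all these events occur,
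\[
Y\ge\frac{h\epsilon}{22}\cdot\frac{\delta^2\epsilon}{16D}\ge20\gamma .
\]
This proves \eqref{eq:signal}.

Suppose that $\mathcal G$ holds and $Y\ge20\gamma$. If $N_{++}\le\nu$, then $\widehat N_{++}\ge\Theta_{++}-\gamma$, and so $\widehat Y\ge13\gamma$. If $N_{++}>\nu$, then $\widehat Y\ge\nu-2(\nu/4+\gamma)>10\gamma$. Neither case needs a bound on $W_{++}$. The round therefore rejects with probability at least $0.4$.

\subsection{Query Complexity}\label{sub:queries}
We use the dual adversary bound of Lee et al.~\cite[Theorem~1.1]{lmrss}. Let $f$ be a function on a set of strings over a finite alphabet. Suppose that vectors $u_{x,a},v_{x,a}$ satisfy
\[
\sum_{a:\,x_a\ne y_a}\ip{u_{x,a}}{v_{y,a}}=\one\{f(x)\ne f(y)\},\qquad \sum_a\|u_{x,a}\|^2\le\Gamma,\qquad\sum_a\|v_{x,a}\|^2\le\Gamma
\]
for all inputs $x,y$. Then $f$ can be computed with bounded error in $O(\Gamma)$ queries. If $f$ is Boolean, it suffices to give $u_{x,a}$ for $f(x)=1$ and $v_{y,a}$ for $f(y)=0$, and to check those pairs.

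\begin{lemma}\label{lem:scan}
\textsf{Scan} can be implemented with $O(\sqrt{K\beta})$ reads.
\end{lemma}
\begin{proof}
Call position $a\le K$ of a list $x$ \emph{new} if it is the first occurrence of a row of $\mathcal I$. Let $H_a(x)$ list the new positions before $a$ together with their entries. With $s_a=(a/\beta)^{1/4}$, put
\[
u_{x,a}=\ket{H_a(x)}\otimes\begin{cases}(s_a,0)&a\text{ new},\\(0,1/s_a)&\text{otherwise},\end{cases}\qquad
v_{x,a}=\ket{H_a(x)}\otimes\begin{cases}(1/s_a,s_a)&a\text{ new},\\(1/s_a,0)&\text{otherwise}.\end{cases}
\]
The inner product $\ip{u_{x,a}}{v_{y,a}}$ is one if $H_a(x)=H_a(y)$ and $a$ is new in at least one of the two lists. Otherwise it is zero. Among the positions with $x_a\ne y_a$, this condition holds exactly at the position where the two records first diverge. Under \eqref{eq:scan}, both sums of squared norms are at most
\[
\sum_{a\le K}s_a^{-2}+\sum_{a\text{ new}}s_a^2\le3\sqrt{K\beta}.\qedhere
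\]
\end{proof}

\begin{lemma}\label{lem:count}
\textsf{Count} can be implemented with $O(\sqrt\nu/\gamma+\sqrt{\omega/\gamma})$ reads.
\end{lemma}
\begin{proof}
An input $x$ consists of the $b$ test samples $x_t$ and the remaining reference entries $x_a$, which have weights $w_a$. Let $U(x)$ be the set of pairs $(t,x_t)$ such that sample $t$ is eligible and unblocked. Then $|U(x)|=bN$. Fix $v\ge0$ and $g>0$. Call $x$ \emph{high} if $|U(x)|\ge v+g$. Call $y$ \emph{low} if $|U(y)|\le v$ and its charges $\chi_t$ sum to at most $b\omega$. We first distinguish high from low inputs with
\begin{equation}\label{eq:cmp}
O\bigl(\sqrt{b(v+g)}/g+\sqrt{b\omega/g}\bigr)
\end{equation}
reads.

Put $c=v+g/2$. For $\lambda>0$ and a finite set $U$, let $\ket U_\lambda=\sum_{B\subseteq U}(e^\lambda-1)^{|B|/2}\ket B$. The inner product of $\ket U_\lambda$ and $\ket{U'}_\lambda$ is $e^{\lambda|U\cap U'|}$. For high $x$ and low $y$, define
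\[
\alpha_x=e^{-\lambda(|U(x)|-c/2)}\ket{U(x)}_\lambda,\qquad \beta_y=e^{-\lambda c/2}\ket{U(y)}_\lambda,\qquad A=U(x)\setminus U(y).
\]
The set $A$ is nonempty, and
\[
\ip{\alpha_x}{\beta_y}=e^{-\lambda|A|},\qquad\|\alpha_x\|^2=e^{-\lambda(|U(x)|-c)}\le e^{-\lambda g/2},\qquad\|\beta_y\|^2\le e^{-\lambda g/2}.
\]
If $(t,y_t)\notin U(y)$, obtain $\beta_y^t$ from $\beta_y$ by adding $(t,y_t)$ to every set $B$ and dividing by $\sqrt{e^\lambda-1}$. These vectors are orthogonal for different $t$, and
\[
\|\beta_y^t\|^2\le e^{-\lambda g/2}/\lambda,\qquad\ip{\alpha_x}{\beta^t_y}=\one\{(t,y_t)\in U(x)\}\,e^{-\lambda|A|}.
\]

Let $\theta=(b/(v+g))^{1/4}$ and $\zeta=(b\omega/\lambda)^{1/4}$. The adversary vectors are the following functions of $\lambda$, with inner products integrated over $(0,\infty)$:
\begin{align*}
u_{x,t}&=\theta\,\one\{(t,x_t)\in U(x)\}\,\alpha_x,&v_{y,t}&=\beta_y/\theta,\\
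u_{x,a}&=\zeta\sqrt{w_a}\,\alpha_x,&v_{y,a}&=\frac{\sqrt{w_a}}\zeta\sum_{t\text{ eligible and blocked by }a\text{ in }y}\chi_t\,\beta_y^t .
\end{align*}
An element $(t,x_t)\in A$ with $x_t\ne y_t$ contributes $e^{-\lambda|A|}$ at address $t$. If instead $x_t=y_t$, then the sample is blocked in $y$ and not in $x$. Every address that blocks it in $y$ has $x_a\ne y_a$, and these addresses contribute $\chi_t\sum_aw_ae^{-\lambda|A|}=e^{-\lambda|A|}$. There are no other contributions. The total is $\int_0^\infty|A|e^{-\lambda|A|}\,d\lambda=1$.

At the test addresses, the squared norms sum to at most $\theta^2|U(x)|/(|U(x)|-c)$ for $x$ and $2b/(\theta^2g)$ for $y$. Both are at most $2\sqrt{b(v+g)}/g$. At the reference addresses, use $\sum_aw_a\le1$ for $x$. For $y$, use $\sum_aw_a\sum_{t\text{ blocked by }a}\chi_t^2=\sum_t\chi_t\le b\omega$. Both sums are then at most $\int_0^\infty\sqrt{b\omega/\lambda}\,e^{-\lambda g/2}\,d\lambda=\sqrt{2\pi b\omega/g}$. This proves \eqref{eq:cmp}.

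To estimate $N$, start from the interval $[0,\nu]$. Given an interval $[s,s+\Delta]$, run the comparison with $v=b(s+\Delta/3)$ and $g=b\Delta/3$. Keep the upper two thirds if the answer is high, and the lower two thirds otherwise. Stop when $\Delta\le\gamma$ and output the right endpoint.

If no comparison errs on a high or low input, the right endpoint stays at least $\min\{N,\nu\}$. If also $W\le\omega$, the left endpoint stays at most $N$. This gives \eqref{eq:count}. The $j$th comparison from the end has $\Delta\ge\gamma(3/2)^{j-1}$. Repeating it $O(j)$ times reduces its error to $10^{-3}2^{-j}$, and the costs \eqref{eq:cmp} sum to the stated bound.
\end{proof}

The $\ell_2$ test costs $O(\sqrt h/\epsilon)=O(h)$ by \eqref{eq:par}. On every execution, a round therefore costs
\begin{equation}\label{eq:cost}
O\!\left(h+\sqrt{\frac{Kh}\Lambda}+\frac D{\epsilon^2\sqrt{\Lambda mLh}}+\frac1\epsilon\sqrt{\frac D{\Lambda K'}}\right).
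\end{equation}

If $\Lambda=1$, the first three terms are $O(h)=O(D^{1/3}\epsilon^{-4/3})$, and the last is $O(\sqrt n/\epsilon+h)$. In this case $\log_m(m+n\epsilon^2)=O(1)$.

If $\Lambda\ge2$, then $K'=m$, $Kh=\Theta(n/\epsilon^2)$, and $L=mK$. Each of the last three terms is $O(\sqrt{n/\Lambda}/\epsilon)$. So is the first, because $m^{2\Lambda}\le(n\epsilon^2)^{2/5}$ and $\sqrt\Lambda\le m^{\Lambda/2}\le(n\epsilon^2)^{1/10}$. In this case $\Lambda=\Theta(\log_m(m+n\epsilon^2))$.

Thus \eqref{eq:cost} is $O(\Q(n,m,\epsilon))$, which proves the upper bound of Theorem~\ref{thm:main}.

\section{The Lower Bound}\label{sec:lower}
In this section $n,m\ge2$ are arbitrary and $\epsilon\le10^{-6}$. Notation from the tester is not carried over.

\subsection{The hard distributions}
Let $\Omega=[n-1]\times[m]$. Match the columns in twos, leaving one unmatched if $m$ is odd. A \emph{pair} $b$ consists of the two cells of a row of $\Omega$ in matched columns. Its cells have signs $\sigma_z=+1$ and $\sigma_z=-1$. Put
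\[
y_\ell=\frac{m^\ell}{100(n-1)m}.
\]
Each row $i<n$ independently receives a \emph{level} $\ell_i$ from one of two priors $\pi$.
\begin{itemize}
\item The \emph{flat} prior has $\pi_0=1$.
\item The \emph{graded} prior has $\pi_\ell=m^{-\ell}/(2\Lambda)$ for $1\le\ell\le\Lambda$, where $\Lambda=\lceil\log_m(m+n\epsilon^2)\rceil$. The remaining mass is $\pi_0\ge1/2$.
\end{itemize}
Given perturbations $|\theta_b|\le y_0/2$, a cell $z\in b$ in row $i$ has intensity $x_z=y_{\ell_i}+\sigma_z\theta_b$. An unmatched cell has intensity $y_{\ell_i}$. The total $|x|=\sum_zx_z$ does not depend on $\theta$, and its mean is at most $0.015$. Define
\[
p_z=\frac{\sin^2\sqrt{|x|}}{|x|}\,x_z\quad(z\in\Omega),\qquad p_{nj}=\frac{\cos^2\sqrt{|x|}}m .
\]
If $\theta=0$, then $p=p_I\times u$, where $u$ is uniform on $[m]$.

For the alternative, take $\theta_b=\eta y_0\xi_b$, where $\eta=5\cdot10^5\epsilon$ and the $\xi_b$ are independent and uniform on $[-1,1]$. There are at least $(n-1)m/3$ pairs. By Markov's inequality, with probability at least $0.975$ we have $|x|\le1$ and at least half of the pairs have $|\xi_b|\ge1/200$. On this event, $\|p-p_I\times u\|_1\ge0.7\eta/60000\ge5\epsilon$ and $p_I(n)\ge1/4$.

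For any distribution $v$ on $[m]$, row $n$ then shows that $\|u-v\|_1\le4\|p-p_I\times v\|_1$. The triangle inequality gives
\begin{equation}\label{eq:far}
\|p-p_I\times v\|_1\ge\epsilon\qquad\text{for every }v .
\end{equation}

\subsection{Recording the queries}
Take a large integer $M$ and independent random signs $s_{z,a}$ for $z\in\Omega$ and $a\in[M]$. On a register with basis $\ket\bot,\ket{z,a}$, let
\[
R=\exp\bigl(\ket\varphi\bra\bot-\ket\bot\bra\varphi\bigr),\qquad\ket\varphi=\sum_{z,a}s_{z,a}\sqrt{x_z/M}\,\ket{z,a}.
\]
Apply $R$ to $\ket\bot$. Then apply a fixed unitary that copies $z$ to the outcome registers. On $\bot$, this unitary instead outputs $(n,j)$ for a uniform $j$ and keeps a copy of $j$. The result is an oracle for $p$. Since $R^\dagger$ is the conjugate of $R$ by $I-2\ket\bot\bra\bot$, we may assume that every query is a controlled $R$.

Suppose a tester makes $T/2$ queries. Run it, negate its rejecting subspace, and run it backwards. This $T$-query circuit returns to its initial state with amplitude $2\Pr(\text{accept})-1$.

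To average over the signs, hold them in uniform superposition and pass to the Fourier basis. This basis is indexed by subsets of $\Omega\times[M]$, which we call \emph{records}. The initial record is empty, and multiplication by $s_{z,a}$ toggles the element $(z,a)$. Let $\mathrm{Ins}_{z,a}$ insert this element if it is absent and give zero otherwise. Put
\[
C_z=\ket1\bra1_{\rm control}\otimes M^{-1/2}\sum_a\ket{z,a}\bra\bot\otimes\mathrm{Ins}_{z,a},\qquad A=\sum_z\sqrt{x_z}\,(C_z-C_z^*).
\]
The $C_z$ are contractions with orthogonal ranges.

We replace each query by evolution under $A$ for unit time. This evolution conserves the size of the record minus the indicator that the query register is not $\bot$. Hence the record never has more than $T$ elements. The true generator is $A+B-B^*$, where $B$ is defined like $\sum_z\sqrt{x_z}C_z$ with deletion in place of insertion. On records of size $s$ we have $B^*B\le s\max_zx_z/M$. By Duhamel's formula, the replacement changes the final state by at most $0.01$ once $M$ is large enough.

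From now on $\ip\cdot\cdot$ denotes the real part of the inner product. Let $e$ be the initial state with the empty record. Let $P(x)$ be the inner product of $e$ with the final state of the modified circuit. It is smooth in $x$ and within $0.01$ of the average of $2\Pr(\text{accept})-1$.

Set $G(s)=\E P$ for $\theta_b=s\xi_b$. A correct tester has $G(0)-G(\eta y_0)\ge1/2$. Let $\partial_b=\sum_{z\in b}\sigma_z\,\partial/\partial x_z$. Integration by parts in each $\xi_b$ gives
\[
G'(s)=s\,\E\sum_b\frac{1-\xi_b^2}2\,\partial_b^2P .
\]
Consequently there are fixed $|\theta_b|\le y_0/2$ and $c_b\in[0,1]$ such that
\begin{equation}\label{eq:need}
\epsilon^2y_0^2\,\Bigl|\E\sum_bc_b\,\partial_b^2P\Bigr|\gtrsim1 .
\end{equation}
Here and below, $\E$ averages over the levels only.

\subsection{Second derivatives and the flat prior}
Decompose the state according to the vector $k\in\mathbb N^\Omega$ that counts the recorded elements of each cell. Write the component at $k$ as $\sqrt{x^k}f_k$, where $x^k=\prod_zx_z^{k_z}$. Put $f_k^z=C_z^*f_{k+e_z}$, where $e_z$ is the unit vector at $z$. During a query,
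\begin{equation}\label{eq:ode}
\dot f_k=\sum_z\bigl(C_zf_{k-e_z}-x_zf^z_k\bigr),
\end{equation}
with terms at negative indices equal to zero. Between queries, each $f_k$ is acted on by a unitary independent of $x$.

Let $g$ solve the same equations on $[0,T]$ with the \emph{final} condition $g(T)=e$. Reversing time makes $g$ a trajectory of the same kind, with $-C_z$ in place of $C_z$. All bounds on $f$ below therefore hold for $g$ as well.

For a function $h$ of $k$, write $\M[h]=\sum_kx^kh(k)\|f_k\|^2$. We have $\M[1]=1$, and $f_k=0$ for $|k|>T$. The following three bounds hold at all times:
\begin{gather}
\sum_{k,z}x^kx_z\|f_k^z\|^2\le1,\label{eq:budget}\\
\Bigl|\frac d{dt}\M[h]\Bigr|\le2\,\M\Bigl[\sum_zx_z\bigl(h(k+e_z)-h(k)\bigr)^2\Bigr]^{1/2},\label{eq:drift}\\
\sum_{k,z}x^kx_z\|\partial f_k/\partial x_z\|^2\le T^2.\label{eq:grad}
\end{gather}
The first follows from $\sum_zC_zC_z^*\le I$. For the second, \eqref{eq:ode} gives the derivative $2\sum_{k,z}x^kx_z(h(k+e_z)-h(k))\ip{f_k^z}{f_k}$, and we apply Cauchy--Schwarz. For the third, $\partial f/\partial x_z$ starts at zero and solves \eqref{eq:ode} with the additional source $-f_k^z$. The homogeneous evolution is isometric, and the sources have total norm at most one by \eqref{eq:budget}.

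Now define
\[
\Phi(t)=\sum_bc_b\sum_k\ip{g_k}{\partial_b^2(x^kf_k)}.
\]
Then $\Phi(0)=0$ and $\Phi(T)=\sum_bc_b\partial_b^2P$, and the gates between queries do not change $\Phi$. The vectors $F_k=x^kf_k$ satisfy
\[
\dot F_k=\sum_z(x_zC_zF_{k-e_z}-C_z^*F_{k+e_z}).
\]
Every solution of this equation has a constant pairing $\sum_k\ip{g_k}{F_k}$. Applying $\partial_b^2$ adds the source $2\sum_{z\in b}\sigma_zC_z\partial_bF_{k-e_z}$. Hence
\[
\dot\Phi=2\sum_bc_b\sum_{z\in b}\sigma_z\sum_k\ip{g_k^z}{x^k\partial_bf_k+(\partial_bx^k)f_k}=\Delta_0+\Delta_1+\Delta_2 .
\]
Here $\Delta_0$ collects the terms with $\partial_bf_k$. To split the other terms, let $K_i$ be the number of recorded elements in the row $i$ that contains $b$. Then $\Delta_1$ collects the terms with $K_i=1$, and $\Delta_2$ those with $K_i\ge2$.

We have $x_z\ge y_{\ell_i}/2$ and $|\partial_bx^k|\le2x^k\sum_{z\in b}k_z/y_{\ell_i}$. Cauchy--Schwarz, with \eqref{eq:budget} for $g$ and \eqref{eq:grad} for $f$, gives
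\begin{equation}\label{eq:deltas}
|\Delta_0|\lesssim\frac T{y_0},\qquad
|\Delta_1|+|\Delta_2|\lesssim y_0^{-3/2}\M\Bigl[\sum_zk_z^2\Bigr]^{1/2},\qquad
|\Delta_2|\lesssim\M\Bigl[\sum_i\frac{K_i^2\one\{K_i\ge2\}}{y_{\ell_i}^3}\Bigr]^{1/2}.
\end{equation}

Under the flat prior, let $Y$ be the supremum over time of $\M[\sum_zk_z^2]$. By \eqref{eq:drift}, $Y\lesssim T(1+\sqrt{y_0Y})$, and so $Y\lesssim T+y_0T^2$. Therefore $|\Phi(T)|\lesssim T^2/y_0+(T/y_0)^{3/2}$. Since $y_0=\Theta(1/D)$, inequality \eqref{eq:need} gives $\epsilon^2(T^2/D+T^{3/2}/\sqrt D)\gtrsim1$. Thus
\begin{equation}\label{eq:flat}
T\gtrsim\min\{D^{1/3}\epsilon^{-4/3},\sqrt D/\epsilon\}.
\end{equation}

\subsection{Comparing consecutive levels}
We now use the graded prior. Put $\alpha=y_0/(2\Lambda)$, so that $\pi_\ell y_\ell\ge\alpha$ for $0\le\ell\le\Lambda$.

Fix a row $i$ and write $k=(\kappa,k')$, where $\kappa\in\mathbb N^m$ is the part in that row. Let $f_\kappa(\ell)$ be the family of vectors $f_{(\kappa,k')}$ at $\ell_i=\ell$, indexed by $k'$ and by the levels of the other rows. Give it the norm
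\[
\|f_\kappa(\ell)\|^2=\E\sum_{k'}x^{k'}\|f_{(\kappa,k')}\|^2 .
\]
The weights in this norm do not depend on $\ell$, so different levels can be compared. We suppress $i$ from the notation. We write $C_j$, $x_j(\ell)$, $\sigma_j$, and $f^j_\kappa(\ell)$ for the quantities at the cell $(i,j)$.

Equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:row}
\dot f_\kappa(\ell)=A'f_\kappa(\ell)+\sum_{j:\,\kappa_j\ge1}C_jf_{\kappa-e_j}(\ell)-\hat f_\kappa(\ell),\qquad\hat f_\kappa(\ell)=\sum_jx_j(\ell)f_\kappa^j(\ell).
\end{equation}
The operator $A'$ accounts for the other rows. It is skew-adjoint and independent of $\ell$. Inequality \eqref{eq:budget} and the bound on the size of the record give
\begin{equation}\label{eq:QS}
\sum_{i,\ell,j}\sum_{|\kappa|\le2}\pi_\ell y_\ell^{|\kappa|+1}\|f^j_\kappa(\ell)\|^2\le8,\qquad
\sum_{i,\ell}\sum_{1\le|\kappa|\le2}\pi_\ell y_\ell^{|\kappa|}\|f_\kappa(\ell)\|^2\le4T .
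\end{equation}

For a sequence indexed by $0\le\ell\le\Lambda$, set $f(\Lambda+1)=0$ and $\nabla f(\ell)=f(\ell)-f(\ell-1)$. Let $\chi(\kappa)=1$ if $|\kappa|\le1$, or if $|\kappa|=2$ and $\kappa$ is supported in one pair. Let $\chi(\kappa)=1/m$ for all other $\kappa$ with $|\kappa|=2$, and $\chi(\kappa)=0$ for $|\kappa|\ge3$. Finally, put
\[
T_*=T+\frac1{my_\Lambda},\qquad\Xi=\frac{mT_*^2}\alpha .
\]

\begin{lemma}\label{lem:energy}
At all times, both $f$ and $g$ satisfy
\begin{gather}
\sum_i\sum_{1\le|\kappa|\le2}\chi(\kappa)\sum_{\ell=1}^{\Lambda+1}y_\ell^{|\kappa|-2}\|\nabla f_\kappa(\ell)\|^2\lesssim\Xi,\label{eq:E}\\
\sum_i\sum_{|\kappa|=2}\chi(\kappa)\max_\ell\|f_\kappa(\ell)\|^2\lesssim\Lambda\Xi.\label{eq:H}
\end{gather}
\end{lemma}
\begin{proof}
Let $w_\ell(\kappa)=(\alpha/m)\chi(\kappa)y_\ell^{|\kappa|-2}$ and
\[
\mathcal E=\sum_i\sum_{\ell=1}^\Lambda\sum_{|\kappa|\le2}w_\ell(\kappa)\|\nabla f_\kappa(\ell)\|^2 .
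\]
This energy starts at zero and is unchanged by the gates between queries. By \eqref{eq:row},
\[
\tfrac12\dot{\mathcal E}=\sum_{i,j}\sum_{\ell=1}^\Lambda\sum_{|\kappa|\le2}\ \sum_{\ell'\in\{\ell-1,\ell\}}(-1)^{\ell-\ell'}\bigl(w_\ell(\kappa+e_j)-x_j(\ell')w_\ell(\kappa)\bigr)\ip{\nabla f_\kappa(\ell)}{f^j_\kappa(\ell')}.
\]
We claim that for both values of $\ell'$,
\begin{equation}\label{eq:weights}
\sum_jw_\ell(\kappa+e_j)^2+my_{\ell'}^2w_\ell(\kappa)^2\le4\alpha y_{\ell'}^{|\kappa|}w_\ell(\kappa).
\end{equation}
The second term is at most $\alpha y_{\ell'}^{|\kappa|}w_\ell(\kappa)$, because $y_{\ell'}\le y_\ell$ and $|\kappa|\le2$. The first term equals $\alpha w_\ell(0)$ when $\kappa=0$, and it vanishes when $|\kappa|=2$. When $|\kappa|=1$, we have $\sum_j\chi(\kappa+e_j)^2\le3$. The first term is then at most $3\alpha^2/m^2$, which is at most $3\alpha y_{\ell'}w_\ell(\kappa)$ because $y_\ell\le my_{\ell'}$. This proves \eqref{eq:weights}.

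Cauchy--Schwarz, \eqref{eq:weights}, and the first bound in \eqref{eq:QS} now give $|\dot{\mathcal E}|\lesssim\sqrt{\mathcal E}$. Hence $\mathcal E\lesssim T^2$, which bounds the terms of \eqref{eq:E} with $\ell\le\Lambda$. By the second bound in \eqref{eq:QS}, the terms with $\ell=\Lambda+1$ sum to at most $4T/(\alpha y_\Lambda)\le4\Xi$.

Each $f_\kappa(\ell)$ is, up to sign, a sum of at most $\Lambda+1$ differences. So \eqref{eq:H} follows from \eqref{eq:E} by Cauchy--Schwarz.
\end{proof}

\subsection{The graded prior}
Let $\Gamma=\sqrt{m\Xi/\alpha}=mT_*/\alpha$. We show that
\begin{equation}\label{eq:goal}
|\E\Phi(T)|\lesssim T\Gamma .
\end{equation}
By \eqref{eq:deltas} we already have $|\Delta_0|\lesssim\Gamma$.

\emph{Rows with at least two recorded elements.} Put $\beta_i=(y_0/y_{\ell_i})^2$. Let $Z$ be the supremum over time of $\E\M[\sum_i\beta_iK_i^2\one\{K_i\ge2\}]$. By \eqref{eq:H} and $\chi\ge1/m$, the rows with $K_i=2$ contribute $O(y_0^2m\Lambda\Xi)$.

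For $K_i\ge3$ we have $K_i^2\le9(K_i-2)^2$. Apply \eqref{eq:drift} to $h=\sum_i\beta_i\max\{K_i-2,0\}^2$. An insertion in row $i$ increases $h$ by at most $2\beta_iK_i\one\{K_i\ge2\}$. The intensities of that row sum to $my_{\ell_i}\le my_0/\beta_i$. Thus $\E\M[h]$ grows at rate $O(\sqrt{my_0Z})$, and
\[
Z\lesssim y_0^2m\Lambda\Xi+T\sqrt{my_0Z}.
\]
Since $y_0\Xi\ge T^2$, it follows that $Z\lesssim y_0^2m\Lambda\Xi$. By \eqref{eq:deltas},
\[
\E|\Delta_2|\lesssim y_0^{-3/2}\sqrt Z\lesssim\Gamma .
\]

\emph{Rows with one recorded element.} For sequences $u,v$ indexed by levels, define $B(u,v)=\sum_\ell\pi_\ell\ip{u(\ell)}{v(\ell)}$ and $\Pi_\ell=\sum_{\ell'<\ell}\pi_{\ell'}\le1$. Summation by parts gives $B=B_1+B_2$, where
\[
B_1(u,v)=-\sum_{\ell=1}^{\Lambda}\Pi_\ell\ip{\nabla u(\ell)}{v(\ell)},\qquad
B_2(u,v)=-\sum_{\ell=1}^{\Lambda+1}\Pi_\ell\ip{u(\ell-1)}{\nabla v(\ell)}.
\]
Let $\sum^*$ run over the rows $i$ and the vectors $\kappa=e_j+e_{j'}$ supported in one pair $b$, allowing $j=j'$. Put $d_\kappa=2c_b\sigma_j\sigma_{j'}$ for such a vector. When the row's part of $k$ is $e_j$, the derivative $\partial_bx^k$ is $\sigma_jx^{k'}$ if $j$ belongs to $b$, and zero otherwise. Therefore
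\[
\E\Delta_1=\sum\nolimits^*d_\kappa\sum_{j:\,\kappa_j\ge1}B(g^j_{\kappa-e_j},f_{\kappa-e_j}).
\]

We subtract the derivative of the correction
\[
\Psi=\sum\nolimits^*d_\kappa B_1(g_\kappa,f_\kappa).
\]
It vanishes at time $0$, where $f$ has an empty record, and at time $T$, where $g$ does. The gates between queries do not change it, so $\int_0^T\dot\Psi\,dt=0$.

When we differentiate $\Psi$ using \eqref{eq:row}, the terms with $A'$ cancel. This leaves
\[
\dot\Psi=\sum\nolimits^*d_\kappa\Bigl\{\sum_{j:\,\kappa_j\ge1}\bigl[B_1(g_{\kappa-e_j},f^j_{\kappa-e_j})+B_1(g^j_{\kappa-e_j},f_{\kappa-e_j})\bigr]-B_1(\hat g_\kappa,f_\kappa)-B_1(g_\kappa,\hat f_\kappa)\Bigr\}.
\]
Using $B=B_1+B_2$ twice, we obtain
\begin{align}
\E\Delta_1-\dot\Psi={}&\sum\nolimits^*d_\kappa\sum_{j:\,\kappa_j\ge1}\bigl[B_2(g^j_{\kappa-e_j},f_{\kappa-e_j})-B_1(g_{\kappa-e_j},f^j_{\kappa-e_j})\bigr]\notag\\
&+\sum\nolimits^*d_\kappa\bigl[B_1(g_\kappa,\hat f_\kappa)-B_2(\hat g_\kappa,f_\kappa)\bigr]+\sum\nolimits^*d_\kappa B(\hat g_\kappa,f_\kappa).\label{eq:rest}
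\end{align}
In the first two sums, $\nabla$ now falls only on the factors controlled by Lemma~\ref{lem:energy}. We bound the three sums in turn.

In the first sum, a difference at level $\ell$ meets a vector $f^j$ or $g^j$ at a level $\ell'\in\{\ell-1,\ell\}$. Each vector $\kappa-e_j$ occurs for at most two values of $j$. By \eqref{eq:QS} and $y_\ell\le my_{\ell'}$,
\[
\sum_{i,\ell,j}\sum_{|\kappa|=1}y_\ell\|f^j_\kappa(\ell')\|^2\lesssim m/\alpha,
\]
and the same holds for $g$. Cauchy--Schwarz with the terms $|\kappa|=1$ of \eqref{eq:E} bounds the first sum by $O(\sqrt{m\Xi/\alpha})=O(\Gamma)$.

For the other two sums, note that $\|\hat f_\kappa(\ell)\|^2\lesssim my_\ell^2\sum_j\|f_\kappa^j(\ell)\|^2$. Hence \eqref{eq:QS} gives
\begin{equation}\label{eq:hat}
\sum\nolimits^*\sum_\ell\pi_\ell y_\ell\|\hat f_\kappa(\ell)\|^2\lesssim m,
\end{equation}
and likewise for $g$. Every $\kappa$ in $\sum^*$ has $\chi(\kappa)=1$. Since $\pi_\ell y_\ell\ge\alpha$, inequalities \eqref{eq:hat} and \eqref{eq:E} bound the second sum by $O(\Gamma)$. Since $y_\ell\ge y_0$, inequalities \eqref{eq:hat} and \eqref{eq:H} bound the third sum by $O(\sqrt{m/y_0}\sqrt{\Lambda\Xi})=O(\Gamma)$.

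Thus $|\E\dot\Phi-\dot\Psi|\lesssim\Gamma$ at all times. Integration proves \eqref{eq:goal}.

\emph{Conclusion.} Put $T_0=\sqrt{n/\Lambda}/\epsilon$. We have $m^\Lambda\ge\max\{n\epsilon^2,\Lambda\}\ge\epsilon\sqrt{n\Lambda}$, and so $1/(my_\Lambda)\lesssim T_0$. Substituting \eqref{eq:goal} into \eqref{eq:need} gives
\[
1\lesssim\epsilon^2\Lambda my_0\,TT_*\lesssim T(T+T_0)/T_0^2 .
\]
Hence $T\gtrsim T_0$. Together with \eqref{eq:flat}, this proves that $\Omega(\Q(n,m,\epsilon))$ queries are necessary, and completes the proof of Theorem~\ref{thm:main}.\qed

\section{More Than Two Labels}\label{sec:many}
\begin{proof}[Proof of Theorem~\ref{thm:many}]
For the lower bound, identify $[n_2]\times\dots\times[n_k]$ with $[m]$. The independent inputs of Section~\ref{sec:lower} have the form $p_I\times u$, so all $k$ labels are independent. The dependent inputs are far from $p_1\times\dots\times p_k$ by \eqref{eq:far}. That section did not assume $m\le n$.

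For the upper bound, let $A$ be the shortest initial segment of the labels whose joint domain has size at least $D^{1/3}$. Let $B$ contain the remaining labels. The domain of $B$ has size at most $D^{2/3}$. So does the domain of $A$, unless $A=\{1\}$. By the triangle inequality,
\[
\Bigl\|p-\prod_rp_r\Bigr\|_1\le\|p-p_A\times p_B\|_1+\Bigl\|p_A-\prod_{r\in A}p_r\Bigr\|_1+\Bigl\|p_B-\prod_{r\in B}p_r\Bigr\|_1 .
\]
All three terms vanish on a product distribution. It suffices to test each at accuracy $\epsilon/3$ with a small constant error.

Use Theorem~\ref{thm:main} for the first term. If $A=\{1\}$ and $n\ge m$, the cost is $O(\Q(n,m,\epsilon))$. Otherwise both domains have size at most $D^{2/3}$. The first term of the query bound is then $O(D^{1/3}/\epsilon)$, which the second term absorbs.

A group with one label needs no test. Consider a group of $s\ge2$ labels, numbered $1,\dots,s$, and let $p_{\le r}$ be the joint law of the first $r$. The distance of this group from the product of its marginals is at most
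\[
\sum_{r=2}^s\|p_{\le r}-p_{\le r-1}\times p_r\|_1 .
\]
The term with $r=s-j$ has a domain of size at most $2^{-j}D^{2/3}$. If the sum is at least $\epsilon/3$, then for some $j$ this term is at least $\epsilon/(6(j+1)^2)$. For each $j$, apply the $\ell_2$ test at the corresponding radius, with $O(j+1)$ repetitions to make its error at most $2^{-j}/100$. The total cost is
\[
O\Bigl(\sum_{j\ge0}(j+1)^32^{-j/2}D^{1/3}/\epsilon\Bigr)=O(D^{1/3}/\epsilon)=O(\Q(n,m,\epsilon)).\qedhere
\]
\end{proof}

\end{document}
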